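\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\loc}{\mathtt{loc}}
\newcommand{\als}{\mathtt{als}}
\newcommand{\emp}{\mathit{emp}}
\newcommand{\alloc}{\mathit{alloc}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\pairs}{\mathit{pairs}}
\newcommand{\id}{\mathit{id}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\sw}{\curlywedge}

\title{A Short Proof of Tractability for Separation Logic Entailments\\
with \texttt{loc}-Deterministic \texttt{P}-Rules of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Echenim and Peltier:
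entailment between quantifier-free symbolic heaps of Separation Logic is
decidable in polynomial time when the predicates have bounded arity and are
defined by a $\loc$-deterministic set of \texttt{P}-rules. Our algorithm forms
a product of the two sides, solves a system of equations between multisets of
atoms, and handles aliasing by calling itself to a depth no greater than the
arity. It involves no proof search. The bound on the number of record fields
assumed in the original theorem turns out to be unnecessary.
\end{abstract}

\paragraph{ACM Computing Classification System:}
Theory of computation, Logic (Separation logic; Automated reasoning)

\section{Introduction}

Separation Logic (SL) \cite{IO01,Rey02} describes the memory of a program by
assembling descriptions of its parts. The atom $x\mapsto(y_1,\dots,y_k)$ stands
for a single cell, and $\phi*\psi$ for a disjoint union of two heaps. Structures
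of unbounded size are specified by inductive rules, for instance:
\[
\als(x,y)\Leftarrow x\mapsto(y)
\qquad\qquad
\als(x,y)\Leftarrow \bigl(x\mapsto(z)*\als(z,y)\bigr)\sw y\not\approx z
\]
Here $\sw$ is a conjunction, and $\als(x,y)$ is a list that starts at $x$ and
stops at the first pointer to $y$.

With arbitrary rules, entailment is undecidable \cite{AGHKO14}. The conditions
of progress, connectivity and establishment make it decidable \cite{IRS13}, but
$2$-\textsc{ExpTime}-complete \cite{EIP20,EIP21,MPZ23}. A smaller class reduces
to inclusion of tree automata \cite{IRV14}. Polynomial-time algorithms have been
given for lists \cite{CHOPW11} and for certain compositional predicates
\cite{CSW17,LL23}. Echenim and Peltier \cite{EP25} found a tractable class that
allows mutual recursion and several recursive rules per predicate: the
\emph{$\loc$-deterministic} sets of \emph{\texttt{P}-rules}, with predicates and
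records of bounded arity. Their proof, the only one we know of, rests on a cyclic
calculus with eight inference rules, syntactic tests for validity and
non-validity, and a search strategy. The polynomial bound comes from a
nine-clause description of sequents that the strategy can reach.

In this paper we prove their theorem without a calculus. For quantifier-free
symbolic heaps and $\loc$-deterministic \texttt{P}-rules whose predicates have
arity at most $\kappa$, we decide entailment in time $n^{O(\kappa^2)}$, where $n$
is the total size of the sequent and the rules. This is slightly more than the
original statement. Records may have any length, and we do not need
Assumption~2.15 of \cite{EP25}, by which every location parameter other than the
root is pointed to in some unfolding. The proof has three ingredients.
\begin{enumerate}
\item We explore pairs of \emph{atoms}, one from each side, instead of sequents.
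There are obviously polynomially many. The other left-hand atoms that a pair
consumes are not recorded in it. They are computed afterwards, as the unique
solution of a system of equations. So we never search for a way to split a
separating conjunction, and never count the possible splits.
\item The exploration ignores aliasing. Each identification of two variables
that might matter yields a new instance of the same problem, whose right-hand
side is one atom with fewer unconstrained locations. The recursion therefore has
depth at most $\kappa$.
\item Completeness is proved using only a restricted kind of models, which can be
plugged into a surrounding heap without disturbing it.
\end{enumerate}

Several ideas come from \cite{EP25}: unfolding both sides at a common root,
exploiting precision (in the sense of \cite{COY07}), reading the split of a
left-hand side off one injective model, and bounding the number of relevant
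identifications by the arity. We prove all that we use. The product is modelled on
the classical inclusion test for top-down deterministic tree automata
\cite{TATA}. The equations are solved as in the folklore test of whether all
words of a context-free grammar have the same Parikh image. Case analysis on
aliasing is already used in \cite{BCO05}, deterministic rules serve for model
checking in \cite{BGKR16}, and a restriction to models with limited aliasing
appears in \cite{EIP21}.

Section~\ref{sec:def} recalls the fragment. Section~\ref{sec:proc} presents the
procedure. Section~\ref{sec:prop} proves it sound, complete and polynomial for
bounded arity, and Section~\ref{sec:conc} concludes.

\section{Definitions}\label{sec:def}

\subsection{Syntax}

The logic is that of \cite{EP25}. It is many-sorted, with a distinguished sort
$\loc$. Each sort has countably infinitely many variables, and those of sort
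$\loc$ are \emph{location variables}. There are finitely many constants (those of
the input), none of sort $\loc$. A \emph{term} is a variable or a constant.
Substitutions map variables to terms of the same sort, and $\id$ is the identity.

A \emph{pure formula} is a conjunction of equations $t\approx t'$ and
disequations $t\not\approx t'$ between terms of the same sort. An \emph{atom} is
either a \emph{cell} $x\mapsto(t_1,\dots,t_k)$ or a \emph{predicate atom}
$p(x,t_1,\dots,t_k)$. In both, $x$ is a location variable, the \emph{root}; we
write $\rt(\alpha)$ for the root of $\alpha$. A \emph{spatial formula} $\phi$ is
a finite multiset of atoms, with union written $*$, inclusion $\sqsubseteq$, and
the empty multiset $\emp$. The multiset of its roots is $\alloc(\phi)$. A
\emph{symbolic heap} $\phi\sw\xi$ consists of a spatial formula $\phi$ and a pure
formula $\xi$, and has the same roots as $\phi$. Sizes are counted in symbols.

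\begin{definition}\label{def:rules}
A \emph{\texttt{P}-rule} has the form
$p(x_1,\dots,x_n)\Leftarrow(c*B)\sw\zeta$, where the $x_i$ are distinct
variables, $c$ is a cell with root $x_1$, and $B$ consists of predicate atoms.
The variables of the rule other than the $x_i$ are \emph{existential}. It is
required that:
\begin{itemize}
\item every existential variable occurs in $c$;
\item $\alloc(B)$ consists of the existential location variables, each taken
once;
\item $\zeta$ is a conjunction of disequations, each between an existential
variable and a term occurring in the head or in $c$.
\end{itemize}
A set of \texttt{P}-rules is \emph{deterministic} if, for any two distinct rules
(renamed apart), no substitution makes their heads equal and their cells equal
while keeping the two sides of each of their disequations distinct. It is
\emph{$\loc$-deterministic} if moreover all its disequations are between location
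variables.
\end{definition}

Throughout, $\R$ is a finite $\loc$-deterministic set of \texttt{P}-rules.

\subsection{Semantics}

Each sort denotes a countably infinite set, in which distinct constants have
distinct values. Up to a bijection, we may take this set to be the set of terms
of that sort, with each constant denoting itself. A \emph{store} is then just a
substitution $\sigma$. It satisfies $t\approx t'$ if $t\sigma=t'\sigma$, and
$t\not\approx t'$ otherwise. A \emph{heap} $h$ is a finite set of cells with
distinct roots, and $\dom(h)$ is the set of these roots. We write
$h_1\uplus h_2$ for the union of heaps with disjoint domains.

\begin{definition}\label{def:sem}
A \emph{step} $\beta\Rightarrow(c*B)\sw\zeta$ is one of the following:
\begin{itemize}
\item an instance $\beta\Leftarrow(c*B)\sw\zeta$ of a rule of $\R$, by any
substitution, such that $\zeta$ contains no disequation $t\not\approx t$;
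\item the \emph{trivial} step of a cell $\beta$, with $c=\beta$, $B=\emp$ and
$\zeta$ empty.
\end{itemize}
The relation $\models$ between heaps and spatial formulas is generated by three
clauses: $\emptyset\models\emp$; if $h_1\models\psi_1$ and $h_2\models\psi_2$
then $h_1\uplus h_2\models\psi_1*\psi_2$; if $\beta\Rightarrow(c*B)\sw\zeta$ and
$h\models B$ then $\{c\}\uplus h\models\beta$. The last two apply whenever the
union is defined. Finally, $(\sigma,h)\models\phi\sw\xi$ means that $\sigma$
satisfies $\xi$ and $h\models\phi\sigma$.
\end{definition}

This is the usual least fixpoint semantics, used in \cite{EP25}: a step amounts
to choosing a rule and values for its existential variables that satisfy its
disequations.

\begin{definition}
A \emph{sequent} $\lambda\vdash^V\gamma$ consists of symbolic heaps
$\lambda,\gamma$ and a finite multiset $V$ of location variables. A \emph{left
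model} of it is a pair $(\sigma,h)\models\lambda$ such that $V\sigma$ has no
repetition and is disjoint from $\dom(h)$. The sequent is \emph{valid} if all its
left models satisfy $\gamma$.
\end{definition}

Ordinary entailment is the case $V=\emptyset$. The location variables of a
sequent that are not in the multiset $\alloc(\lambda)+V$ are called \emph{loose}.
Since every atom allocates its root, the store of a left model is injective on
$\alloc(\lambda)+V$, that is, on the location variables of the sequent that are
not loose.

\section{Decision Procedure}\label{sec:proc}

We first delete the rules that contain a disequation $z\not\approx z$. Define
inductively a predicate to be \emph{productive} if it has a remaining rule whose
body contains only productive predicates. An atom with a non-productive predicate
has no model, so we also delete the rules containing such a predicate. These
deletions take polynomial time and preserve both $\models$ and
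$\loc$-determinism.

\subsection{Elementary Properties of \texttt{P}-Rules}

\begin{proposition}\label{prop:step}
Let $\beta\Rightarrow(c*B)\sw\zeta$ be a step.
\begin{enumerate}
\item\label{st:var} We have $\rt(c)=\rt(\beta)$, and the roots of $B$ occur in
$c$. Each variable of the step occurs in $\beta$ or $c$. Each location variable
of the step occurs in $\beta$ or is a root of $B$.
\item\label{st:neq} Each disequation of $\zeta$ relates a root of $B$ to another
location variable.
\item\label{st:inst} Applying a substitution that satisfies $\zeta$ yields a
step.
\item\label{st:det} No other step has the same $\beta$ and $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first three items are read off Definitions~\ref{def:rules}
and~\ref{def:sem}. For the last one, $\beta$ and $c$ determine the rule because
$\R$ is deterministic. They determine its instance because each variable of a
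rule occurs in its head or its cell.
\end{proof}

A substitution \emph{isolates} a set of variables if it fixes each of them and
maps no other variable to any of them.

\begin{lemma}\label{lem:heap}
Suppose that $h\models\psi$.
\begin{enumerate}
\item\label{h:est} Each location variable occurring in $h$ occurs in $\psi$ or
belongs to $\dom(h)$.
\item\label{h:prec} (Precision.) If $h'\models\psi$ and some heap contains both
$h$ and $h'$, then $h=h'$.
\item\label{h:iso} If $\theta$ isolates $\dom(h)$, then
$h\theta\models\psi\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of cells of $h$. The case $\psi=\emp$ is clear.
Otherwise $\psi=\beta*\psi_0$ and $h=\{c\}\uplus h_0$, where
$\beta\Rightarrow(c*B)\sw\zeta$ and $h_0\models B*\psi_0$. The roots of $B$ lie
in $\dom(h)$. Each item follows from the induction hypothesis for $h_0$ and the
corresponding observation below.
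(1)~The location variables of $c$ and $B$ occur in $\beta$ or are roots of $B$.
(2)~The cell of $h'$ at $\rt(\beta)$ is also $c$, so $h'$ uses the same step and
$h'\setminus\{c\}\models B*\psi_0$.
(3)~By Proposition~\ref{prop:step}(\ref{st:neq}), $\theta$ satisfies $\zeta$, so
it maps the step to a step.
\end{proof}

A step of an atom $\alpha$ is \emph{fresh} if it replaces the existential
variables of the rule by distinct variables that do not occur in $\alpha$; these
are \emph{introduced} by the step. Every rule for the predicate of $\alpha$ gives
a fresh step. Trivial steps count as fresh. We call a variable \emph{new} if it
occurs in none of the other formulas, heaps and finite sets of variables under
discussion.

Let $\phi$ have distinct roots and only productive predicates. Using fresh steps
that always introduce new variables, we can unfold each atom $\alpha$ of $\phi$
into a finite set of cells $g_\alpha$. Then $g_\alpha\models\alpha$, and
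$g=\biguplus_\alpha g_\alpha$ satisfies $\phi$. We call $g$ a \emph{generic heap}
of $\phi$. The unfolding arranges $g_\alpha$ in a tree. Its top cell has root
$\rt(\alpha)$, and the root of any other cell is a new variable that occurs in
the parent cell.

\subsection{Reduced Sequents}

\begin{definition}
A sequent $\phi\sw\xi\vdash^V\psi$ is \emph{reduced} if $\psi$ is spatial, $\xi$
consists of disequations between distinct terms, the predicates of $\phi$ are
productive, $\alloc(\phi)+V$ has no repetition, and each variable of $V$ occurs
in $\phi$, $\xi$ or $\psi$.
\end{definition}

It is convenient to specify the loose variables rather than $V$. If $D$ is a
finite set of location variables containing no root of $\lambda$, we write
\[
\lambda\vdash_D\psi
\]
for the sequent $\lambda\vdash^V\psi$ in which $V$ is the set of location
variables of $\lambda$ and $\psi$ outside $D$ and $\alloc(\lambda)$. Its loose
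variables are the elements of $D$ that occur in it. Every reduced sequent has
this form.

\begin{lemma}\label{lem:red}
Given a sequent, one can in polynomial time either decide its validity or compute
a reduced sequent, of no greater size, that is valid exactly when the given one
is. Moreover, a sequent $\lambda\vdash_D\psi$ with $\psi$ spatial and without
equations either is reduced or has no left model.
\end{lemma}

\begin{proof}
We first show how to test whether $\phi\sw\xi\vdash^V\psi\sw\zeta$ has a left
model. Remove the equations of $\xi$ one at a time: drop $t\approx t$, and for
$x\approx t$ replace the variable $x$ by $t$ in the whole sequent. This preserves
validity and the existence of a left model. There is no left model if we meet an
equation between distinct constants or a disequation $t\not\approx t$ in $\xi$, a
repetition in $\alloc(\phi)+V$, or a non-productive predicate in $\phi$.
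Otherwise $(\id,g)$ is a left model, for $g$ a generic heap of $\phi$. This also
proves the last assertion.

A sequent without left models is valid. For any other, apply the test with $\xi$
extended by the negation of one conjunct of $\zeta$, for each conjunct in turn.
If a left model is found, the sequent is not valid. If none is, $\zeta$ can be
dropped. Finally, delete from $V$ the variables that occur nowhere else. This is
harmless, as they can always be given distinct unused values.
\end{proof}

\subsection{The Algorithm}

The input is a reduced sequent $S=(\phi\sw\xi\vdash_D\psi)$, where $D$ is its set
of loose variables. Let $\kappa\ge1$ bound the arity of the predicates of $\R$,
and let $r$ be the largest number of existential variables in a rule. We reserve
a \emph{pool} of $2\kappa+r$ variables of each sort occurring in $\R$, none of
which occurs in $S$.

A \emph{state} is a pair $(\alpha,\beta)$ of atoms with the same root. Let $A$ be
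a spatial formula whose roots are distinct pool variables, so that $A*\phi$ has
distinct roots. For $B=\beta_1*\dots*\beta_m$ we put
\[
\pairs(A,B)=(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m),
\]
where $\alpha_j$ is the atom of $A*\phi$ with root $\rt(\beta_j)$. This list is
undefined if some $\alpha_j$ does not exist.

\paragraph{Phase 1 (product).}
Start from the \emph{initial states} $\pairs(\emp,\psi)$. For each state
$s=(\alpha,\beta)$ reached and each rule for the predicate of $\alpha$ (or just
once, if $\alpha$ is a cell), build one \emph{transition} from $s$ as follows.
\begin{itemize}
\item Choose a corresponding fresh step $\alpha\Rightarrow(c*A)\sw\chi$ that
introduces only pool variables not occurring in $s$.
\item Find the step $\beta\Rightarrow(c*B)\sw\zeta$ with the same cell $c$.
\item Take $\pairs(A,B)$ as the \emph{targets}. These states are now reached.
\end{itemize}
Reject if a required step of $\beta$ or list of pairs does not exist.

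\paragraph{Phase 2 (equations).}
Find a formula $W(s)\sqsubseteq\phi$ for each state $s=(\alpha,\beta)$ reached,
such that, with $F(s)=\alpha*W(s)$:
\begin{align}
\phi&=F(s_1)*\dots*F(s_m)
 &&\text{for the initial states $s_1,\dots,s_m$;}\label{eq:init}\\
A*W(s)&=F(s_1)*\dots*F(s_m)
 &&\text{for each transition from $s$ to $s_1,\dots,s_m$.}\label{eq:trans}
\end{align}
Reject if there is no solution.

\paragraph{Phase 3 (collisions).}
With each transition $\tau$, in the notation above, associate the sequent
\[
U_\tau=\bigl((c*A*W(s))\sw(\xi\wedge\chi)\vdash_D\beta\bigr).
\]
Its \emph{collisions} are the sequents $U_\tau\{u\leftarrow z\}$ obtained by
replacing a variable $u\in D$ that occurs in $\beta$ by a root $z$ of $B$. Call
the algorithm on every collision that is reduced. Accept if all these calls
accept, and reject otherwise.

\medskip
The pool is large enough. Indeed, each atom of a state either comes from $S$ or
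is a predicate atom of arity at most $\kappa$, so a state contains at most
$2\kappa$ pool variables. By~\eqref{eq:trans}, the roots of $B$ are roots of
$A*W(s)$, hence lie outside $D$. A collision thus has the same set $V$ as
$U_\tau$, and its loose variables belong to $D\setminus\{u\}$. As there are
finitely many states, the algorithm terminates.

\begin{example}
Take $\als(x,y)*\als(y,u)\vdash^\emptyset\als(x,u)$, so that $D=\{u\}$. Phase~1
reaches states of two kinds, $(\als(v,y),\als(v,u))$ and
$(\als(v,u),\als(v,u))$. Phase~2 finds $W(s)=\als(y,u)$ for the first kind and
$W(s)=\emp$ for the second. Applied to the initial state, the base rule gives
$c=x\mapsto(y)$ and $B=\als(y,u)$, hence the collision
\[
x\mapsto(y)*\als(y,y)\vdash^\emptyset\als(x,y).
\]
The recursive call has a single state $s$, for which \eqref{eq:init} demands
$W(s)=\als(y,y)$ and \eqref{eq:trans} demands $W(s)=\emp$. So the sequent is
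rejected. With $V=\{u\}$, the first two phases are unchanged, there is no
collision, and the sequent is accepted.
\end{example}

\begin{lemma}\label{lem:solve}
The system of Phase~2 has at most one solution. It can be solved in time
polynomial in its size.
\end{lemma}

\begin{proof}
While some state $s$ without a value has a transition whose targets all have
values, compute $W(s)$ from~\eqref{eq:trans} by multiset subtraction. Fail if this
does not give a sub-multiset of $\phi$. At the end, check that all states have
values and all equations hold.

Suppose that a solution $W$ exists. Each computed value is forced, so it agrees
with $W$. It remains to see that every state receives a value. Let $\mu(\alpha)$
be the least number of cells in a generic heap of the atom $\alpha$, and extend
$\mu$ additively to spatial formulas. Each state $s=(\alpha,\beta)$ has a
transition with $\mu(A)=\mu(\alpha)-1$, namely the one that begins a smallest
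unfolding of $\alpha$. By~\eqref{eq:trans}, its targets satisfy
$\mu(F(s_j))<\mu(F(s))$. We conclude by induction on $\mu(F(s))$.
\end{proof}

\section{Properties of the Decision Procedure}\label{sec:prop}

\subsection{Soundness}

We begin by observing that left models can be restricted to a part of the heap.

\begin{proposition}\label{prop:restrict}
Let $(\sigma,h_1\uplus h_2)$ be a left model of
$(\phi_1*\phi_2)\sw(\xi\wedge\chi)\vdash_D\psi$, with $h_i\models\phi_i\sigma$
for $i=1,2$. If all variables of $\beta$ occur in this sequent, then
$(\sigma,h_1)$ is a left model of $\phi_1\sw\xi\vdash_D\beta$.
\end{proposition}

\begin{proof}
Let $V$ and $V'$ be the superscripts of the two sequents. Then $V'$ is included
in $V+\alloc(\phi_2)$, which $\sigma$ maps injectively to locations outside
$\dom(h_1)$.
\end{proof}

\begin{theorem}\label{thm:sound}
A reduced sequent accepted by the algorithm is valid.
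\end{theorem}

\begin{proof}
Let $S$ be accepted. By induction on the number of loose variables, the reduced
collisions are valid. So are the others, by Lemma~\ref{lem:red}. For each state
$s=(\alpha,\beta)$ reached, put
\[
L_s=\bigl(F(s)\sw\xi\vdash_D\beta\bigr).
\]
We show that $h\models\beta\sigma$ for every left model $(\sigma,h)$ of $L_s$. We
do so for all $s$ at once, by induction on the number of cells of $h$.

A part of $h$ satisfies $\alpha\sigma$, by some rule or by the trivial step. Let
$\tau$ be the corresponding transition from $s$, with targets
$s_j=(\alpha_j,\beta_j)$ for $1\le j\le m$. The variables it introduces do not
occur in $L_s$. We may therefore redefine $\sigma$ on them so that
\[
(\sigma,h)\models(c*A*W(s))\sw(\xi\wedge\chi).
\]
The location variables introduced are roots of $A$, so $(\sigma,h)$ is a left
model of $U_\tau$. There are two cases.
\begin{itemize}
\item Suppose that $u\sigma=z\sigma$ for some $u\in D$ occurring in $\beta$ and
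some root $z$ of $B$. Then $(\sigma,h)$ is a left model of the valid collision
$U_\tau\{u\leftarrow z\}$. Hence $h$ satisfies $\beta\{u\leftarrow z\}\sigma$,
which is $\beta\sigma$.

\item Otherwise, we first check that $\sigma$ satisfies $\zeta$. A disequation of
$\zeta$ relates a root $z$ of $B$ to another location variable $v$ of $U_\tau$,
and $z\notin D$. If $v\notin D$, neither variable is loose, so
$v\sigma\ne z\sigma$. If $v\in D$, then $v$ is not a root of $B$, so it occurs in
$\beta$, and $v\sigma\ne z\sigma$ because the first case does not apply. Thus
$\beta\sigma\Rightarrow(c\sigma*B\sigma)\sw\zeta\sigma$ is a step.

By~\eqref{eq:trans}, $h=\{c\sigma\}\uplus h_1\uplus\dots\uplus h_m$ with
$h_j\models F(s_j)\sigma$. By Proposition~\ref{prop:restrict}, $(\sigma,h_j)$ is
a left model of $L_{s_j}$. The induction hypothesis gives
$h_j\models\beta_j\sigma$, and the step gives $h\models\beta\sigma$.
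\end{itemize}
So all the $L_s$ are valid. By~\eqref{eq:init} and
Proposition~\ref{prop:restrict}, a left model of $S$ splits into left models of
the $L_s$ for the initial states $s$. It therefore satisfies $\psi$.
\end{proof}

\subsection{Completeness}

We show that the algorithm accepts as soon as the right-hand side holds in the
left models of the following kind.

\begin{definition}
A \emph{plain model} of a reduced sequent $\phi\sw\xi\vdash_D\psi$ is a pair
$(\theta,h)\models\phi\sw\xi$ such that:
\begin{itemize}
\item each variable moved by $\theta$ is loose, and is sent into
$\dom(h)\setminus\alloc(\psi)$;
\item the elements of $\dom(h)\setminus\alloc(\phi)$, called \emph{anonymous}
locations, do not occur in the sequent.
\end{itemize}
A sequent is \emph{plainly valid} if it is reduced and all its plain models
satisfy its right-hand side.
\end{definition}

Plain models are left models, so valid reduced sequents are plainly valid. If $g$
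is a generic heap of $\phi$, then $(\id,g)$ is a plain model. Anonymous locations
can be renamed, in $h$ and in the values of the moved variables, without
affecting either side of the sequent. \emph{Whenever we take a plain model in
order to prove plain validity, we therefore assume that its anonymous locations
are new.}

The next two lemmas show that plain validity passes through separating
conjunctions and through steps.

\begin{lemma}\label{lem:split}
Let $S=(\phi\sw\xi\vdash_D\beta_1*\dots*\beta_m)$ be plainly valid. Then $\phi$
can be written $\phi_1*\dots*\phi_m$ so that, for each $j$, we have
$\rt(\beta_j)\in\alloc(\phi_j)$ and $\phi_j\sw\xi\vdash_D\beta_j$ is plainly
valid.
\end{lemma}

\begin{proof}
Let $g=\biguplus_\alpha g_\alpha$ be a generic heap of $\phi$. By plain validity,
$g=h_1\uplus\dots\uplus h_m$ with $h_j\models\beta_j$. Suppose that a cell of the
tree $g_\alpha$ lies in $h_j$. The root of any of its children occurs in $h_j$
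but, being new, not in $\beta_j$. By Lemma~\ref{lem:heap}(\ref{h:est}), that
child lies in $h_j$ as well. So each $g_\alpha$ is contained in a single $h_j$.
Let $\phi_j$ consist of the atoms $\alpha$ with $g_\alpha\subseteq h_j$. Then
$\phi=\phi_1*\dots*\phi_m$ and $h_j\models\phi_j$. The root of $\beta_j$ belongs
to $\dom(h_j)$ and is not new, so it is a root of $\phi_j$.

By symmetry it suffices to treat $j=1$. Put
\[
g'=h_2\uplus\dots\uplus h_m,\qquad
\phi'=\phi_2*\dots*\phi_m,\qquad
\psi'=\beta_2*\dots*\beta_m.
\]
Let $(\theta,h)$ be a plain model of $\phi_1\sw\xi\vdash_D\beta_1$. Its anonymous
locations are new, so $\dom(h)$ and $\dom(g')$ are disjoint. The substitution
$\theta$ moves only elements of $D$, which lie outside $\dom(g')$, and sends them
into $\dom(h)$. Hence it isolates $\dom(g')$, and
Lemma~\ref{lem:heap}(\ref{h:iso}) gives
\[
g'\theta\models\phi'\theta
\qquad\text{and}\qquad
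g'\theta\models\psi'\theta.
\]
The first fact, together with $\alloc(\psi')\subseteq\dom(g')$, shows that
$(\theta,h\uplus g'\theta)$ is a plain model of $S$. Thus
$h\uplus g'\theta\models\beta_1\theta*\psi'\theta$. By the second fact and
precision, the part that satisfies $\psi'\theta$ is $g'\theta$. Therefore
$h\models\beta_1\theta$.
\end{proof}

\begin{lemma}\label{lem:unfold}
Let $L=((\alpha*W)\sw\xi\vdash_D\beta)$ be plainly valid, where $\alpha$ and
$\beta$ have the same root $x$. Let $\alpha\Rightarrow(c*A)\sw\chi$ be a fresh
step that introduces no variable of $L$ or $D$, and put
$U=((c*A*W)\sw(\xi\wedge\chi)\vdash_D\beta)$. Then there is a step
$\beta\Rightarrow(c*B)\sw\zeta$, and:
\begin{enumerate}
\item\label{u:roots} every root of $A$ is a root of $B$, and every root of $B$ is
a root of $A*W$;
\item\label{u:body} $(A*W)\sw\xi\vdash_D B$ is plainly valid;
\item\label{u:coll} if $u\in D$ occurs in $\beta$, $z$ is a root of $B$ and
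$U\{u\leftarrow z\}$ is reduced, then $U\{u\leftarrow z\}$ is plainly valid.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequent $U$ is reduced. By Proposition~\ref{prop:step}(\ref{st:inst}), a
plain model of $U$ satisfies the left-hand side of $L$. It is a plain model of
$L$, because neither its anonymous locations nor the roots of $A$ occur in $L$.
So $U$ is plainly valid. In particular, a generic heap $\{c\}\uplus g$ of $c*A*W$
satisfies $\beta$. Its cell at $x$ is $c$, so there is a step
$\beta\Rightarrow(c*B)\sw\zeta$ with $g\models B$.
\begin{enumerate}
\item A root of $A$ occurs in $c$ and not in $\beta$, so it is a root of $B$ by
Proposition~\ref{prop:step}(\ref{st:var}). A root of $B$ lies in $\dom(g)$ and
occurs in $c$. It was thus not introduced while building $g$, and is a root of
$A*W$.

\item This sequent is reduced. Let $(\theta,h)$ be a plain model of it. The roots
of $B$ are not loose, by~(\ref{u:roots}), and no variable is moved onto them. So
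$\theta$ isolates them. Since they include the roots of $A$,
Proposition~\ref{prop:step}(\ref{st:neq}) shows that $\theta$ satisfies both
$\chi$ and $\zeta$. Also $x\theta=x\notin\dom(h)$. Hence
$(\theta,\{c\theta\}\uplus h)$ is a plain model of $U$, and
$\{c\theta\}\uplus h\models\beta\theta$. By
Proposition~\ref{prop:step}(\ref{st:inst},\,\ref{st:det}), the step used here is
$\beta\theta\Rightarrow(c\theta*B\theta)\sw\zeta\theta$. Thus
$h\models B\theta$.

\item Let $(\theta,h)$ be a plain model of $U\{u\leftarrow z\}$. Let $\theta'$
send $u$ to $z$ and agree with $\theta$ elsewhere. By~(\ref{u:roots}), we have
$z\theta=z\in\dom(h)\setminus\{x\}$. So applying $\theta'$ amounts to applying
$\{u\leftarrow z\}$ and then $\theta$, and $(\theta',h)$ is a plain model of $U$.
Hence $h$ satisfies $\beta\theta'=\beta\{u\leftarrow z\}\theta$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:complete}
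The algorithm accepts every plainly valid sequent, and hence every valid reduced
sequent.
\end{theorem}

\begin{proof}
Let $S=(\phi\sw\xi\vdash_D\psi)$ be plainly valid. We use induction on its number
of loose variables. Call $W\sqsubseteq\phi$ a \emph{footprint} of a state
$(\alpha,\beta)$ if $(\alpha*W)\sw\xi\vdash_D\beta$ is plainly valid.

A state has at most one footprint. Indeed, if $W$ and $W'$ are footprints, seen
as sets of atoms of $\phi$, then $\alpha*(W\cup W')$ has distinct roots. A
generic heap of this formula contains generic heaps of $\alpha*W$ and of
$\alpha*W'$. Both satisfy $\beta$, so they are equal by precision, and $W=W'$.

Next, suppose that
\begin{equation}\label{eq:hyp}
(A*W)\sw\xi\vdash_D B\ \text{ is plainly valid},\qquad
W\sqsubseteq\phi,\qquad \alloc(A)\subseteq\alloc(B),
\end{equation}
where the roots of $A$ are pool variables. Lemma~\ref{lem:split} splits $A*W$
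into parts $\alpha_j*W_j$, one for each atom $\beta_j$ of $B$, with
$\rt(\alpha_j)=\rt(\beta_j)$. So $\pairs(A,B)$ is defined and consists of the
states $(\alpha_j,\beta_j)$. Every atom of $A$ is one of the $\alpha_j$, since
$\alloc(A)\subseteq\alloc(B)$. Hence $W_j\sqsubseteq\phi$, and $W_j$ is the
footprint of $(\alpha_j,\beta_j)$.

Condition~\eqref{eq:hyp} holds for $A=\emp$, $W=\phi$ and $B=\psi$. So the
initial states exist and have footprints that satisfy~\eqref{eq:init}. Now let a
state $s$ have a footprint $W$. For each fresh step chosen for $s$ in Phase~1,
Lemma~\ref{lem:unfold} provides the matching step and shows that \eqref{eq:hyp}
holds. So the transition exists, and its targets have footprints that
satisfy~\eqref{eq:trans} with $W(s)=W$.

By induction along the exploration, Phase~1 does not reject, and the footprints
solve the system. By Lemma~\ref{lem:solve}, they are the solution found in
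Phase~2. By Lemma~\ref{lem:unfold}(\ref{u:coll}), the reduced collisions are then
plainly valid. They have fewer loose variables than $S$, so they are accepted.
\end{proof}

\subsection{Complexity}

It remains to count the states and the recursive calls.

\begin{theorem}\label{thm:main}
Let $\R$ be a $\loc$-deterministic set of \texttt{P}-rules whose predicates have
arity at most $\kappa$. The validity of a sequent $\lambda\vdash^V\gamma$ with
respect to $\R$ can be decided in time $n^{O(\kappa^2)}$, where $n$ is the total
size of the sequent and of $\R$. For each fixed $\kappa$, the problem is thus in
\textsc{PTime}, whether or not the number of record fields is bounded.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:red} and then, if needed, the algorithm. The answer is
correct by Theorems~\ref{thm:sound} and~\ref{thm:complete}. We may assume that
$\kappa\le n$.

Consider one call, on an input of size at most $N$ (including $\R$), with
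$N\ge n$. The terms of $S$, the constants and the pool variables number $O(N^2)$.
An atom of a state is an atom of $S$ or a predicate applied to at most $\kappa$
of these terms, so there are $N^{O(\kappa)}$ states. Each state has at most $N$
transitions, which are found by matching $\beta$ and $c$ against the rules. Each
transition has at most $\kappa N$ collisions. By Lemma~\ref{lem:solve}, the call
takes time $N^{O(\kappa)}$, apart from its $N^{O(\kappa)}$ recursive calls.

We now bound the depth. In a transition, the roots of $B$ are outside $D$, so
every element of $D$ occurring in $B$ occurs in $\beta$, by
Proposition~\ref{prop:step}(\ref{st:var}). Hence, for every state
$(\alpha,\beta)$ reached, the elements of $D$ occurring in $\beta$ occur in
$\psi$. A collision removes one of them. It arises only if $B\ne\emp$, in which
case $\beta$ is an instance of the head of a rule and has at most $\kappa$
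variables. So the right-hand side of a call at depth $d\ge1$ has at most
$\kappa-d$ loose variables, and the depth is at most $\kappa$.

Finally, the formulas of a collision are made of $W(s)$ and $\xi$, which are
parts of $S$, and of parts of at most two rule instances. Their size therefore
grows by $O(n)$ at each level, and $V$ only lists variables occurring in them. We
may thus take $N=O(\kappa n)$ for all calls. The total time is
$\bigl(N^{O(\kappa)}\bigr)^{\kappa+1}=n^{O(\kappa^2)}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The tractability of entailment for $\loc$-deterministic \texttt{P}-rules of
bounded arity follows from a product construction, a uniquely solvable system of
equations and a recursion of bounded depth. Each hypothesis has a visible role.
Determinism makes the matching step and the footprints unique. The restriction of
disequations to locations ensures that only a collision can invalidate a matching
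step. The bound on arity limits the number of states and the depth of the
recursion.

We have not revisited the lower bounds of \cite{EP25}, nor the properties of its
calculus, which has the merit of producing cyclic proofs. We have also made no
attempt to optimize the exponent in Theorem~\ref{thm:main}.

\end{document}
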